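\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand\keywords[1]{\textbf{Keywords}: #1}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skw}
\DeclareMathOperator{\sgn}{sgn}

\title{Universal Dynamics of Neural Residual Iteration\\ for Nonsymmetric Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural residual iteration (NeRI) trains a network along the weak residual of an elliptic equation. For a symmetric operator, its continuous-time version is the deep Ritz gradient flow. We ask which long-time dynamics it can generate otherwise, and show that there is essentially no restriction. Fix any coercive convection--diffusion operator with bounded coefficients and a nonzero drift, however small, and use standard two-layer $\tanh$ networks. For a Baire-generic exact solution, in $H^1$ or in $C^\infty$, every finite-dimensional vector field is reproduced on an exponentially attracting invariant manifold of the NeRI flow, up to a constant time factor and an arbitrarily small $C^1$ error. This happens at infinitely many widths and arbitrarily close to the exact solution. In particular, NeRI has stable periodic orbits and strange attractors. Its bounded trajectories converge for all data and widths if and only if the operator is symmetric.
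\end{abstract}

\keywords{neural residual iteration, convection--diffusion equations, non-gradient training, center manifolds, realization of vector fields}

\section{Introduction}

Elliptic equations with convection describe the stationary transport of heat, mass, and charge. They are among the simplest boundary value problems whose weak form is not the derivative of an energy. For a classical Galerkin discretization, this causes little qualitative change. Coercivity gives a unique discrete solution, and Richardson iteration with a small step size finds it from any initial guess.

Neural-network solvers replace the linear trial space by a nonlinear family. Physics-informed neural networks \cite{raissi} and the deep Ritz method \cite{ritz} train this family by minimizing a fixed objective. Nonsymmetric problems in weak form have been treated by a minimax formulation \cite{wan} and by a sequence of surrogate minimizations \cite{idrm}. Hinterm\"uller and Ning \cite{neri} recently introduced \emph{neural residual iteration} (NeRI), which moves the parameters directly along the pull-back of the weak residual; see \cite{cohen,peng} for earlier strong-form methods of this type. They prove convergence when the neural tangent kernel is frozen, and show that wide two-layer networks follow the frozen dynamics on bounded time intervals.

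Much less is known at fixed width and for unbounded time. For a symmetric operator and an analytic activation, the NeRI flow is an analytic gradient flow, so every bounded trajectory converges \cite{loja}. The possible failures are then a poor limit or the escape of parameters to infinity; see \cite{fernandez,zuazua} for the latter. The closest results in the nonsymmetric case concern temporal-difference learning, whose mean dynamics have the same algebraic form. Tsitsiklis and Van Roy \cite{tvr} gave a divergent example with a spiral-shaped approximator. Brandfonbrener and Bruna \cite{bb} constructed such an approximator for every problem whose matrix has a nonreal eigenvalue. In both works the approximator is designed to fail and is not a standard network.

Several other classes of systems are known to reproduce arbitrary dynamics. Examples include scalar parabolic equations with gradient-dependent nonlinearities \cite{dancer,polacik}, recurrent networks \cite{funahashi}, and replicator dynamics in matrix games \cite{andrade}. In these results, the non-gradient part of the system is adapted to the dynamics that one wants to see.

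Here we ask which dynamics NeRI can generate when the operator is fixed and the network is the standard two-layer $\tanh$ network. For coercive linear convection--diffusion operators, in any dimension, we obtain a dichotomy (Theorem~\ref{thm:dichotomy}). If the drift vanishes, every bounded trajectory converges. Otherwise, a single generic right-hand side suffices for NeRI to reproduce every finite-dimensional vector field, to any accuracy, on attracting invariant manifolds. These manifolds occur at infinitely many widths and consist of arbitrarily good approximations of the exact solution. Thus coercivity, smoothness of the solution, and smallness of the drift do not, even together, yield a convergence theorem of the kind available for the deep Ritz flow. To our knowledge, no such result was previously available for a neural PDE solver.

The main difficulty is that the right-hand side has very little influence on the flow. Changing it adds only the gradient of a sum of one-neuron functions, so it cannot alter the nonsymmetric interactions between neurons. We use steep neurons as quadrature nodes that cancel the Dirichlet energy of a group of broad neurons. This creates a large null space on which one-neuron functions generate every polynomial potential of a given degree. The drift then separates the left and right null spaces of the linearization, and gradients evaluated on one and tested against the other give arbitrary vector fields. The final passage through a center manifold follows the method of Pol\'a\v{c}ik \cite{polacik}. The use of Baire's theorem to obtain universal dynamics is familiar from \cite{bonatti}.

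The paper proceeds as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:matrix} contains two perturbation lemmas for matrices, and Section~\ref{sec:slab} constructs the degenerate configurations of neurons. The main theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} discusses their scope.

\section{Problem setting and the NeRI flow}
\label{sec:setting}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain and let $V=H^1(\Omega)$. We study $\mathcal Au=f$ in $V^*$, where
\begin{equation}\label{eq:form}
 \langle\mathcal Au,v\rangle_{V^*,V}=\mathfrak a(u,v)
 :=\int_\Omega\bigl(\mathsf A\nabla u\cdot\nabla v+(\beta\cdot\nabla u)v+cuv\bigr)\,dx
 +\int_{\partial\Omega}c_\partial uv\,dS .
\end{equation}
The last term covers Robin conditions and penalized Dirichlet conditions.

\begin{assumption}\label{ass:op}
The coefficients are bounded and measurable, and $\mathsf A$ is symmetric and uniformly positive definite. There is $\gamma>0$ with $\mathfrak a(u,u)\ge\gamma\|u\|_V^2$ for all $u\in V$.
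\end{assumption}

This assumption is in force throughout. For smooth $v$ we have $\mathfrak a(x_kv,v)-\mathfrak a(v,x_kv)=\int_\Omega\beta_kv^2\,dx$, so $\mathcal A$ is symmetric exactly when $\beta=0$ almost everywhere. Since $\mathcal A$ is an isomorphism, we describe the data by the exact solution $u^*=\mathcal A^{-1}f$. The symbol $\mathcal X$ denotes either $H^1(\Omega)$ or the Fr\'echet space $C^\infty(\overline\Omega)$.

For $z=(w,b)\in\R^d\times\R$, put $\sigma_z(x)=\tanh(w\cdot x+b)$. The span of these functions is dense in $\mathcal X$ \cite[Theorem~4.1]{pinkus}. As in \cite[Section~5]{neri}, the network of width $m$ and its NeRI flow are
\begin{equation}\label{eq:flow}
 u_\theta=\frac1{\sqrt m}\sum_{i=1}^ma_i\sigma_{z_i},
 \qquad
 \dot\theta=X(\theta):=-(D_\theta u_\theta)^*\mathcal A(u_\theta-u^*).
\end{equation}
All $p=m(d+2)$ parameters $\theta=(a_i,z_i)_{i\le m}$ are trained. We write $\hat a_i=a_i/\sqrt m$.

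Let $\mathbb B$ be the open unit ball of $\R^n$. A $C^1$ vector field $Y$ on $\overline{\mathbb B}$ is \emph{inward} if $y\cdot Y(y)<0$ for $|y|=1$. Every $C^1$ vector field on a smaller concentric closed ball has an inward extension.

\begin{definition}\label{def:realize}
The flow \eqref{eq:flow} \emph{realizes} an inward field $Y$ with accuracy $\varepsilon$ if there are a $C^2$ embedding $\iota:\overline{\mathbb B}\to\R^p$ and an open set $\mathcal N\supset\iota(\mathbb B)$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X\circ\iota=\kappa\,D\iota\,\widetilde Y$ for a constant $\kappa>0$ and an inward field $\widetilde Y$ with $\|\widetilde Y-Y\|_{C^1}<\varepsilon$.
\item There are a continuous retraction $\Pi:\mathcal N\to\iota(\mathbb B)$ and constants $C,c_0>0$ such that the solutions starting at $\theta_0\in\mathcal N$ and at $\bar\theta_0=\Pi\theta_0$ satisfy
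\begin{equation}\label{eq:phase}
 |\theta_t-\bar\theta_t|\le Ce^{-c_0t}|\theta_0-\bar\theta_0|,\qquad t\ge0 .
\end{equation}
\item On $\mathcal N$, the map $\theta\mapsto u_\theta$ is injective and $\|u_\theta-u^*\|_V<\varepsilon$.
\end{enumerate}
\end{definition}

The data enter \eqref{eq:flow} only through the gradient of $\sum_i\hat a_i\,\mathfrak a(u^*,\sigma_{z_i})$. Our first lemma describes the resulting freedom. Call $z_1,\dots,z_m$ \emph{separated} if all $w_i$ are nonzero and no two $z_i$ are proportional. Identifying $\tanh$ neurons through their poles is a known technique; see \cite{fefferman}.

\begin{lemma}\label{lem:jets}
Let $z_1,\dots,z_m$ be separated. Then the functions $\partial_z^\alpha\sigma_{z_i}$, for $i\le m$ and $\alpha\in\mathbb N_0^{d+1}$, are linearly independent. For every $k$, the Taylor polynomials of degree $k$ of $z\mapsto\mathfrak a(v,\sigma_z)$ at $z_1,\dots,z_m$ can be prescribed arbitrarily by a suitable choice of a polynomial $v$.
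\end{lemma}

\begin{proof}
We have $\partial_w^{\alpha'}\partial_b^j\sigma_z=x^{\alpha'}\tanh^{(|\alpha'|+j)}(w\cdot x+b)$. A nontrivial relation therefore reads
\[
 \sum_{i,k}P_{ik}(x)\tanh^{(k)}(w_i\cdot x+b_i)=0
\]
with polynomials $P_{ik}$, not all zero. It extends meromorphically to $\mathbb C^d$. The poles of neuron $i$ form the hyperplanes $w_i\cdot x+b_i\in\mathrm i\pi(\mathbb Z+\frac12)$. By separation, no such hyperplane belongs to two neurons. Choose $P_{ik}\ne0$ with $k$ maximal. The poles of $\tanh^{(k)}$ have order exactly $k+1$, so $P_{ik}$ must vanish on each of these infinitely many parallel hyperplanes. Hence $P_{ik}=0$, a contradiction.

By coercivity, the functionals $v\mapsto\mathfrak a(v,\partial_z^\alpha\sigma_{z_i})$, $|\alpha|\le k$, are then linearly independent on $V$. They remain so on the dense subspace of polynomials, which proves the second assertion.
\end{proof}

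\section{Architecture-independent perturbation lemmas}
\label{sec:matrix}

Lemma~\ref{lem:jets} will allow us to add certain symmetric rank-one matrices to the linearized flow. We first determine what such corrections can achieve. Fix an integer $r\ge2$ and vectors $\ell_1,\dots,\ell_q$ in a Euclidean space, and put
\[
 D(\tau):=\sum_{j=1}^q\tau_j\ell_j\ell_j^T,\qquad\tau\in\R^q .
\]
A subspace $\K$ is \emph{rich} if, for each $1\le k\le r+1$, the functions $\eta\mapsto(\ell_j\cdot\eta)^k$ span all homogeneous polynomials of degree $k$ on $\K$. This is an open condition among subspaces of a given dimension. A matrix $J$ is \emph{admissible} if $J$ and $J^T$ vanish on a rich subspace $\K$ and $\eta\cdot J\eta>0$ for all nonzero $\eta\in\K^\perp$.

Let $J$ be admissible. For $M$ near $J$, use blocks with respect to $\K\oplus\K^\perp$ and define the Schur complement
\[
 \Sigma(M):=M_{11}-M_{12}M_{22}^{-1}M_{21}.
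\]
The null space of $M$ is the graph of $-M_{22}^{-1}M_{21}$ over the null space of $\Sigma(M)$. The map $\Sigma$ is holomorphic near $J$ and commutes with transposition. It vanishes at $J$, where its derivative is $M\mapsto M_{11}$.

We write $\sym$ and $\skw$ for symmetric and skew-symmetric parts. By richness with $k=2$, the map $\tau\mapsto D(\tau)_{11}$ is onto the symmetric matrices on $\K$. The implicit function theorem therefore gives a smooth map $\tau(M,S)$, defined for $M$ near $J$ and small symmetric $S$, such that
\begin{equation}\label{eq:tune}
 \sym\Sigma\bigl(M+D(\tau(M,S))\bigr)=S,\qquad\tau(J,0)=0 .
\end{equation}
Below, $W$ runs through a sequence of positive numbers tending to infinity.

\begin{lemma}\label{lem:sym}
Let $J$ be admissible with null space $\K$, and let $J_W\to J$ be symmetric. There are $\tau_W\to0$ such that $J_W+D(\tau_W)$ is admissible for large $W$, and its null space has dimension $\dim\K$ and converges to $\K$.
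\end{lemma}

\begin{proof}
Take $\tau_W=\tau(J_W,0)$. The Schur complement is symmetric, hence zero, and the lower right block is positive definite. The matrix is thus positive semidefinite. Its null space is a graph over $\K$ with slope tending to zero, so it is eventually rich.
\end{proof}

The next lemma shows how a small skew-symmetric part turns gradients into arbitrary vector fields.

\begin{lemma}\label{lem:skew}
Let $J$ be admissible and $J_W\to J$. Suppose that
\begin{equation}\label{eq:skewlimit}
 W\skw\Sigma\bigl(J_W+D(\tau)\bigr)\to B\qquad\text{as }(W,\tau)\to(\infty,0),
\end{equation}
where $\operatorname{rank}B\ge2n$. Then there are $\tau_W\to0$ such that $\widetilde J_W:=J_W+D(\tau_W)$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For large $W$, its null space has dimension $n$. If the columns of $P$ and $Q$ are bases of $\ker\widetilde J_W$ and $\ker\widetilde J_W^T$, then for each $0\le k\le r$ the maps
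\begin{equation}\label{eq:span}
 y\mapsto(\ell_j\cdot Py)^k\,Q^T\ell_j,\qquad j=1,\dots,q,
\end{equation}
span all homogeneous polynomial vector fields of degree $k$ on $\R^n$.
\item Let $\Gamma_W$ be any symmetric positive definite matrices converging to $\Gamma_\infty:=\sum_j\ell_j\ell_j^T$. For large $W$, zero is an eigenvalue of $\Gamma_W^{-1}\widetilde J_W$ of algebraic multiplicity $n$, and all other eigenvalues have positive real part.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of $\tau_W$.}
Choose a $2n$-dimensional subspace of $\K$ on which the form $B$ is nondegenerate, together with a symplectic basis. For skew-symmetric $B'$ in a small closed ball around $B$, apply the symplectic Gram--Schmidt procedure to this basis. This gives an $n$-dimensional $B'$-isotropic subspace $E(B')$, depending continuously on $B'$, on which the matrix $B'$ is injective. Let $\pi'$ be the orthogonal projection of $\K$ onto $E(B')$, and set
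\[
 S(B'):=\pi'B'-B'\pi'+\Lambda(I-\pi'),\qquad\Lambda>0 .
\]
This matrix is symmetric, and $(S(B')+B')\pi'=\pi'B'\pi'=0$.

Put $R=S(B)+B$ and $\Gamma_\K=(\Gamma_\infty)_{11}$. The latter is positive definite by richness with $k=1$. As $\Lambda\to\infty$, the matrix $\Lambda^{-1}\Gamma_\K^{-1}R$ tends to the product of $\Gamma_\K^{-1}$ and an orthogonal projection of corank $n$. This product has $\dim\K-n$ positive eigenvalues. We may therefore fix $\Lambda$ so that $\ker R=E(B)$ and the remaining $\dim\K-n$ eigenvalues of $\Gamma_\K^{-1}R$ have positive real part.

By \eqref{eq:skewlimit}, the continuous maps
\[
 B'\mapsto W\skw\Sigma\bigl(J_W+D(\tau(J_W,S(B')/W))\bigr)
\]
converge uniformly on the ball to the constant $B$. Brouwer's theorem gives fixed points $B_W\to B$. With $\tau_W=\tau(J_W,S(B_W)/W)$, identity \eqref{eq:tune} yields
\[
 R_W:=W\Sigma(\widetilde J_W)=S(B_W)+B_W\to R .
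\]

\emph{Step 2: Proof of \textup{(a)}.}
Since $R_W$ vanishes on $E(B_W)$ and converges to $R$, its null space has dimension exactly $n$ for large $W$. The null spaces of $\widetilde J_W$ and $\widetilde J_W^T$ thus converge to $\ker R$ and $\ker R^T$. Spanning is an open condition and does not depend on the bases, so it suffices to verify it for bases $P,Q$ of these two limits.

A vector in $\ker R\cap\ker R^T$ lies in $E(B)$ and is annihilated by $R-R^T=2B$, so it is zero. Hence $(y,y')\mapsto Py+Qy'$ is injective. Given a homogeneous vector field $Z$ of degree $k$, we can therefore find a homogeneous polynomial $G$ of degree $k+1$ on $\K$ with
\[
 G(Py+Qy')=y'\cdot Z(y).
\]
By richness, $G(\eta)=\sum_jg_j(\ell_j\cdot\eta)^{k+1}$ on $\K$. Differentiation in $y'$ at $y'=0$ gives $Z(y)=(k+1)\sum_jg_j(\ell_j\cdot Py)^kQ^T\ell_j$.

\emph{Step 3: Proof of \textup{(b)}.}
For small complex $\zeta$, the fundamental theorem of calculus gives
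\[
 W\Sigma(\widetilde J_W-\zeta\Gamma_W)=R_W-W\zeta\,\Theta_W(\zeta),
\]
where $\Theta_W$ is holomorphic and $\Theta_W(\zeta)\to\Gamma_\K$ as $(W,\zeta)\to(\infty,0)$.

Suppose $\widetilde J_W\eta_W=\zeta_W\Gamma_W\eta_W$ with $|\eta_W|=1$ and $\operatorname{Re}\zeta_W\le0$. Every limit point $\eta$ of $\eta_W$ satisfies $\operatorname{Re}\eta^*J\eta\le0$, so it lies in the complexification of $\K$. Then $\eta^*J\eta=0$ and $\eta^*\Gamma_\infty\eta>0$, which shows that $\zeta_W\to0$. The matrix $R_W-W\zeta_W\Theta_W(\zeta_W)$ is singular, so $|W\zeta_W|\le\|\Gamma_\K^{-1}R\|+1$ for large $W$.

On bounded sets of $\zeta$, the function $\det(\widetilde J_W-\zeta\Gamma_W/W)$ equals $\det(R_W-\zeta\Theta_W(\zeta/W))$ up to a nonvanishing factor. The latter converges locally uniformly to $\det(R-\zeta\Gamma_\K)$, whose only zero with $\operatorname{Re}\zeta\le0$ is the $n$-fold zero at the origin. By Hurwitz's theorem, $\Gamma_W^{-1}\widetilde J_W$ has at most $n$ eigenvalues in the closed left half-plane, counted with multiplicity. Its null space accounts for all of them.
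\end{proof}

\section{Degenerate configurations of neurons}
\label{sec:slab}

We will place most neurons in a thin slab around a hyperplane. After rescaling, they become functions of a normal variable $s$ and a tangential variable $\xi$. The diffusion and the drift then reduce to the forms
\begin{equation}\label{eq:model}
 \mathfrak s(U,\widetilde U):=\iint U_s\widetilde U_s\,ds\,d\mu(\xi),
 \qquad
 \mathfrak j(U,\widetilde U):=\iint(U_s\widetilde U-U\widetilde U_s)\,ds\,d\nu(\xi).
\end{equation}
In this section, $\mu$ is any compactly supported probability measure on $\R$, and $\nu\ne0$ is any signed measure with $|\nu|\le C\mu$.

\subsection{A quadrature rule with nondegenerate defect}

Let $N$ be even. Define the \emph{broad neurons} $S_i(s)=\tanh((r+2)^i(s-i\pi))$, $1\le i\le N$, and put $\varphi=(S_1',\dots,S_N')^T$. The monomials $\varphi^\alpha$ with $1\le|\alpha|\le r+1$ have distinct exponential decay rates, so they are linearly independent. For a signed measure $\varpi$, set
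\[
 \Xi(\varpi):=\iint\sgn(s-s')\,\varphi(s)\varphi(s')^T\,d\varpi(s)\,d\varpi(s'),\qquad\sgn0:=0 .
\]

\begin{lemma}\label{lem:quad}
For every sufficiently large $q$, the nodes $s_j=(j-q/2)/\sqrt q$, $1\le j\le q$, admit weights $h_j>0$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_jh_j\varphi(s_j)\varphi(s_j)^T=\int_\R\varphi\varphi^T\,ds$;
\item for $1\le k\le r+1$, the powers $(y\cdot\varphi(s_j))^k$ span the homogeneous polynomials of degree $k$ in $y\in\R^N$;
\item the matrix $\Xi(ds-\sum_jh_j\delta_{s_j})$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $s_1^*,\dots,s_{N/2}^*$ so that the vectors $\varphi(s_i^*),\varphi'(s_i^*)$ form a basis of $\R^N$. This can be done successively. Two independent linear forms annihilating the vectors already chosen, composed with $\varphi$, give independent analytic functions. Their Wronskian is nonzero at some point, which we take next.

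For $g\in C_c^\infty(\R)$, we have $\sgn*(g'\varphi)=2g\varphi-\sgn*(g\varphi')$. Integration by parts then gives
\[
 \Xi(g'ds)=\int g^2\bigl(\varphi\varphi'^{\,T}-\varphi'\varphi^T\bigr)\,ds
 +\iint\sgn(s-s')\,(g\varphi')(s)\,(g\varphi')(s')^T\,ds\,ds' .
\]
Take $g=\sum_ig_i$, where $g_i$ is supported within distance $\epsilon$ of $s_i^*$, has $\|g_i\|_{L^2}=1$, and satisfies the finitely many linear conditions $\int g_i'\varphi\varphi^T\,ds=0$. As $\epsilon\to0$, the second term is $O(\|g\|_{L^1}^2)=O(\epsilon)$. The first tends to the invertible matrix $\sum_i(\varphi\varphi'^{\,T}-\varphi'\varphi^T)(s_i^*)$. Fixing $\epsilon$ and multiplying $g$ by a small constant, we obtain
\[
 \int g'\varphi\varphi^T\,ds=0,\qquad|g'|\le\tfrac12,\qquad\det\Xi(g'ds)\ne0 .
\]

Now put $h_j=q^{-1/2}\bigl(1-g'(s_j)+\varphi(s_j)^TC_q\varphi(s_j)\bigr)$, with a symmetric matrix $C_q$ to be determined. Condition (a) is a linear system for $C_q$. By convergence of Riemann sums, its right-hand side tends to zero, and its operator tends to $C\mapsto\int(\varphi^TC\varphi)\varphi\varphi^T\,ds$. This limit is invertible because the quadratic monomials in $\varphi$ are independent. Hence (a) holds with $C_q\to0$, and $h_j>0$ for large $q$.

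Convergence of Riemann sums also shows that the matrix in (c) tends to $\Xi(g'ds)$. Finally, the matrix $\bigl(q^{-1/2}\sum_j\varphi(s_j)^{\alpha+\alpha'}\bigr)_{|\alpha|=|\alpha'|=k}$ tends to an invertible Gram matrix. Thus $(\varphi(s_j)^\alpha)_{j,\alpha}$ has full column rank, which is equivalent to (b) by the multinomial theorem.
\end{proof}

\subsection{Cancellation of the Dirichlet energy by steep neurons}

A \emph{slab} of size $m_1$ is a list of pairwise nonproportional affine functions $L_1,\dots,L_{m_1}$ of $(s,\xi)$, each with nonzero $s$-derivative. The first $q$ of them, called \emph{probes}, are required to have the form $L_j=\rho(s-s_j)$ with a common $\rho>0$. We vary the output weights of all these neurons and the steepness of the probes. The corresponding tangent functions are
\begin{equation}\label{eq:profile}
 U_\eta=\sum_{i=1}^{m_1}\eta_i^{\rm o}\tanh L_i+\sum_{j=1}^q\eta_j^{\rm s}\,L_j\tanh'L_j,
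 \qquad\eta=(\eta^{\rm o},\eta^{\rm s})\in\R^{m_1+q}.
\end{equation}
The map $\eta\mapsto U_\eta$ is injective by Lemma~\ref{lem:jets}, and we identify $\eta$ with $U_\eta$. Each $U_\eta$ has opposite limits at $s=\pm\infty$. From now on, the vectors of Section~\ref{sec:matrix} are given by $\ell_j\cdot\eta=\eta_j^{\rm s}$.

\begin{lemma}\label{lem:slab}
Let $n'\ge1$. For every sufficiently large $m_1$, there are a slab of size $m_1$ and $\tau^{\rm sl}\in\R^q$ such that the symmetric matrix $J^{\rm sl}$ of the quadratic form
\begin{equation}\label{eq:slabform}
 \mathfrak s(U_\eta,U_\eta)+\sum_{j=1}^q\tau_j^{\rm sl}(\eta_j^{\rm s})^2
\end{equation}
is admissible, and $\mathfrak j$ has rank at least $2n'$ on its null space. If $\nu(\R)\ne0$, the slab can be chosen independent of $\xi$.
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of $N$.}
If $\nu(\R)\ne0$, put $k_0=0$. Otherwise $\psi(\xi):=\nu((\xi,\infty))$ is nonzero and has compact support. Set
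\[
 \bar\psi:=\int\psi\,d\xi,\qquad\widetilde\nu:=\psi\,d\xi-\bar\psi\,\mu .
\]
If $\widetilde\nu$ vanished, then $\bar\psi\ne0$, and $|\nu|\le C\mu$ would make $\psi$ Lipschitz with $|\psi'|\le C'|\psi|$. Gronwall's inequality would force $\psi=0$. Thus $\widetilde\nu$ is a nonzero compactly supported measure of total mass zero. Let $k_0\ge1$ be the order of its first nonzero moment. In both cases, fix an even $N\ge2n'+k_0$.

\emph{Step 2: A rich null space.}
Take the $N$ broad neurons and $q$ probes at the nodes of Lemma~\ref{lem:quad}. Their centers are distinct, since the nodes are algebraic numbers. Put
\[
 H_j=\tanh L_j,\qquad T_j=\tfrac12H_j-L_j\tanh'L_j .
\]
From $\int(\tanh')^2=\frac43$ and $\int\tanh'(s)\,(s\tanh's)'\,ds=\frac23$, we get
\[
 \mathfrak s(H_j,H_j)=\tfrac43\rho,\qquad\mathfrak s(H_j,T_j)=0,\q\quad\int T_j'\,ds=1 .
\]
Moreover, $T_j'$ and $H_j'$ are bounded in $L^1$ and concentrate at $s_j$ as $\rho\to\infty$. All $\mathfrak s$-products between different probes tend to zero exponentially.

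Write the functions \eqref{eq:profile} in the coordinates
\[
 U=\sum_iy_iS_i-\sum_j\eta_j^{\rm s}T_j+\sum_j\chi_j\rho^{-1/2}H_j ,
\]
and first choose $\tau_j^{\rm sl}=h_j^{-1}-\mathfrak s(T_j,T_j)$. As $\rho\to\infty$, the form \eqref{eq:slabform} converges in these coordinates to
\begin{align*}
 &\int(y\cdot\varphi)^2\,ds-2\sum_j\eta_j^{\rm s}\,y\cdot\varphi(s_j)+\sum_jh_j^{-1}(\eta_j^{\rm s})^2+\tfrac43|\chi|^2\\
 &\qquad=\sum_jh_j^{-1}\bigl(\eta_j^{\rm s}-h_j\,y\cdot\varphi(s_j)\bigr)^2+\tfrac43|\chi|^2 ,
\end{align*}
where the equality is Lemma~\ref{lem:quad}(a). The limiting null space is
\begin{equation}\label{eq:limitnull}
 \{\eta_j^{\rm s}=h_j\,y\cdot\varphi(s_j)\text{ for all }j,\ \chi=0\},
\end{equation}
which is rich by Lemma~\ref{lem:quad}(b). By Lemma~\ref{lem:sym}, a correction of $\tau^{\rm sl}$ makes \eqref{eq:slabform} admissible for large $\rho$. Its null space $\K$ has dimension $N$ and converges to \eqref{eq:limitnull}.

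Functions of $s$ with opposite limits satisfy $U=\frac12\sgn*U'$. Therefore
\[
 \mathfrak j(U,\widetilde U)=\nu(\R)\iint\sgn(s-s')\,U'(s)\widetilde U'(s')\,ds\,ds' .
\]
In the limit $\rho\to\infty$, we may replace $T_j'$ by $\delta_{s_j}$ and $\rho^{-1/2}H_j'$ by zero in this expression; note that $\mathfrak j(T_j,T_j)=0$. On \eqref{eq:limitnull}, the limiting matrix of $\mathfrak j$ in the coordinates $y$ is thus $\nu(\R)\,\Xi(ds-\sum_jh_j\delta_{s_j})$. If $\nu(\R)\ne0$, Lemma~\ref{lem:quad}(c) completes the proof, with $m_1=q+N$.

\emph{Step 3: The case $\nu(\R)=0$.}
Fix $\rho$ and $\K$ from Step~2. We add $n'$ tilted neurons
\[
 E_i(s,\xi)=\tanh\bigl(\widetilde\rho\,(s-\hat s_i-\vartheta\xi)\bigr)
\]
with a common $\vartheta\ne0$. To select $\hat s_i$ and $\vartheta$, consider the functionals on $\K$ given by
\[
 \alpha_i(U):=\int U'(\hat s_i+\vartheta\xi)\,d\mu,\qquad
 \gamma_i(U):=\int U(\hat s_i+\vartheta\xi)\,d\nu=\vartheta\int U'(\hat s_i+\vartheta\xi)\,\psi\,d\xi .
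\]
As $\vartheta\to0$, we have $\alpha_i(U)\to U'(\hat s_i)$, while $\vartheta^{-k_0}(\gamma_i/\vartheta-\bar\psi\alpha_i)(U)$ tends to a fixed nonzero multiple of $U^{(k_0+1)}(\hat s_i)$.

We choose the points $\hat s_i$ successively so that these $2n'$ limiting functionals are independent. The common null space $\K'\subset\K$ of those already chosen has dimension greater than $k_0$. Take a nonzero $U_0\in\K'$ and an interval on which $U_0'\ne0$. If $U\mapsto U'(s)$ and $U\mapsto U^{(k_0+1)}(s)$ were dependent on $\K'$ for every $s$, then on that interval all $U'$ with $U\in\K'$ would solve
\[
 v^{(k_0)}=\bigl(U_0^{(k_0+1)}/U_0'\bigr)v .
\]
The elements of $\K'$ are analytic and determined by their derivatives, so this would give $\dim\K'\le k_0$. Hence the next point exists. We now fix a small $\vartheta\ne0$ for which all $\alpha_i,\gamma_i$ are independent.

In the basis enlarged by $\widetilde\rho^{\,-1/2}E_i$, the matrix of \eqref{eq:slabform} converges to $\operatorname{diag}(J^{\rm sl},\frac43I)$ as $\widetilde\rho\to\infty$. Apply Lemma~\ref{lem:sym} once more. The new null vector corresponding to $U\in\K$ has the form
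\[
 U^\sharp=U^\flat+\sum_ik_i(U)E_i,
\]
where $U^\flat\to U$ in the finite-dimensional space of Step~2. The second term in \eqref{eq:slabform} does not involve output weights, so $\mathfrak s(U^\sharp,E_i)=0$. Since $\mathfrak s(U^\flat,E_i)\to2\alpha_i(U)$, it follows that $\widetilde\rho\,k_i(U)\to-\frac32\alpha_i(U)$.

Because $\nu(\R)=0$, the form $\mathfrak j$ vanishes on pairs of functions of $s$ and on the pairs $(E_i,E_{i'})$. Integration by parts gives
\[
 \mathfrak j(U^\flat,E_i)=-2\iint U^\flat\,\partial_sE_i\,ds\,d\nu\to-4\gamma_i(U).
\]
Consequently,
\[
 \widetilde\rho\;\mathfrak j(U^\sharp,\widetilde U^\sharp)\to
 6\sum_{i=1}^{n'}\bigl(\gamma_i(U)\alpha_i(\widetilde U)-\alpha_i(U)\gamma_i(\widetilde U)\bigr).
\]
The limit has rank $2n'$. A large $\widetilde\rho$ completes the proof, with $m_1=q+N+n'$.
\end{proof}

\section{Realization of arbitrary dynamics}
\label{sec:main}

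We now add a small multiple of a slab to a given network, called the \emph{base}. The base approximates the exact solution, and the slab produces the prescribed dynamics.

\subsection{The linearized flow}
\label{sec:linear}

Assume $\beta\ne0$, and fix $n\ge1$ and $r\ge2$. Let $u^{\rm b}$ be a linear combination of $m_{\rm b}\ge1$ separated neurons with nonzero coefficients. It has $p_{\rm b}=m_{\rm b}(d+2)$ parameters.

Choose a unit vector $e$ with $\beta\cdot e\ne0$ in $L^\infty(\Omega)$. Extend the coefficients by zero, and define their sections in $L^1(e^\perp)$ by
\[
 A_\omega(x')=\mathsf A(\omega e+x')e\cdot e,\qquad\beta_\omega(x')=\beta(\omega e+x')\cdot e .
\]
Almost every $\omega$ is a Lebesgue point of these two bounded $L^1(e^\perp)$-valued maps and satisfies $|\beta_\omega|\le CA_\omega$. Choose such an $\omega_0$ with $\beta_{\omega_0}\ne0$, and so that $(e,-\omega_0)$ is not proportional to the hidden parameter of a base neuron.

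If $d\ge2$, the Fourier transform of $\beta_{\omega_0}$ is nonzero on some line through the origin. Hence there is a unit vector $e'\perp e$ for which the image $\nu$ of $\beta_{\omega_0}dx'$ under $x'\mapsto e'\cdot x'$ is nonzero. Let $\mu$ be the image of $A_{\omega_0}dx'$. If $d=1$, take $e'=0$; both measures are then point masses, and $\nu(\R)\ne0$. Multiplying $\mathcal A$ by a positive constant only rescales time, so we may assume $\mu(\R)=1$.

For any sufficiently large $m$, take the slab of size $m-m_{\rm b}$ from Lemma~\ref{lem:slab}, with $n'=n+p_{\rm b}$. For a large number $W$, define the hidden parameters $z_i^\circ$ of the slab neurons by
\[
 w_i^\circ\cdot x+b_i^\circ=L_i\bigl(W(e\cdot x-\omega_0),\,e'\cdot x\bigr).
\]
Their directions approach that of $\pm(e,-\omega_0)$, so all $m$ neurons are separated for large $W$. Give each slab neuron the coefficient $\hat a_i^\circ=\lambda\in(0,1]$. Together with the base, this defines $\theta^\circ\in\R^p$.

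We introduce affine coordinates $\theta=\theta^\circ+T\eta$, with $\eta=(\eta^{\rm b},\eta^{\rm o},\eta^{\rm s},\eta^{\rm p})$, by
\begin{equation}\label{eq:coords}
\begin{aligned}
 (\hat a_i,z_i)&=(\hat a_i^\circ,z_i^\circ)+\lambda\eta_i^{\rm b}&&\text{for base neurons},\\
 \hat a_i&=\lambda(1+W^{-1/2}\eta_i^{\rm o})&&\text{for slab neurons},\\
 z_j&=(1+W^{-1/2}\eta_j^{\rm s})z_j^\circ+W^{-2}\eta_j^{\rm p},\quad\eta_j^{\rm p}\perp z_j^\circ,&&\text{for probes},\\
 z_i&=z_i^\circ+W^{-2}\eta_i^{\rm p}&&\text{for other slab neurons}.
\end{aligned}
\end{equation}
Each space $(z_j^\circ)^\perp$ is identified with $\R^d$ by an orthonormal basis. The coordinates $\eta^{\rm p}$ will be pinned by a quadratic potential; let $\pi^{\rm p}$ be the projection onto them.

Write $u_\theta=u_{\theta^\circ}+\lambda\Phi(\eta)$ and $u^*=u_{\theta^\circ}-\lambda v$. The map $\Phi$ is smooth in $(\eta,\lambda)$ up to $\lambda=0$. Its derivative $D\Phi(0)$ does not depend on $\lambda$ and is injective by Lemma~\ref{lem:jets}. Up to a positive constant time factor, \eqref{eq:flow} becomes
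\begin{equation}\label{eq:local}
 \Gamma\dot\eta=-F(\eta;v),\qquad
 F(\eta;v):=D\Phi(\eta)^*\mathcal A\Phi(\eta)+\nabla_\eta\,\mathfrak a(v,\Phi(\eta)),
\end{equation}
where $\Gamma:=T^TT/\bigl(W\rho^2(1+\omega_0^2)\bigr)$.

\begin{lemma}\label{lem:linear}
There are arbitrarily large $W$ and corresponding $\tau\in\R^q$ such that
\[
 \widetilde J:=D\Phi(0)^*\mathcal A\,D\Phi(0)+D(\tau)+\pi^{\rm p}
\]
has the properties in Lemma~\ref{lem:skew}\textup{(a)}, and $\Gamma^{-1}\widetilde J$ has the spectral properties in Lemma~\ref{lem:skew}\textup{(b)} for every $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
For $U$ of the form \eqref{eq:profile}, put $U^W(x)=W^{-1/2}U(W(e\cdot x-\omega_0),e'\cdot x)$. This is the image of $(\eta^{\rm o},\eta^{\rm s})$ under $D\Phi(0)$, and
\[
 \nabla U^W=W^{1/2}U_se+W^{-1/2}U_\xi e' .
\]
The function $U$ is bounded, and $U_s,U_\xi$ decay exponentially in $|s|$, uniformly for bounded $\xi$. Substitute $s=W(e\cdot x-\omega_0)$ in \eqref{eq:form} and use the Lebesgue point property. Since only the drift term is nonsymmetric, we obtain
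\begin{equation}\label{eq:blowup}
 \mathfrak a(U^W,\widetilde U^W)\to\mathfrak s(U,\widetilde U),\qquad
 W\bigl(\mathfrak a(U^W,\widetilde U^W)-\mathfrak a(\widetilde U^W,U^W)\bigr)\to\mathfrak j(U,\widetilde U).
\end{equation}
In addition, $U^W$ is bounded in $V$, and $\|U^W\|_{L^\infty}+\|\nabla U^W\|_{L^1}=O(W^{-1/2})$. The base columns of $D\Phi(0)$ are fixed smooth functions, and the pinned columns are $O(W^{-1})$ in $V$.

Let $J_W$ be the matrix in the statement with $\tau=\tau^{\rm sl}$. In the blocks $\eta^{\rm b}$, $(\eta^{\rm o},\eta^{\rm s})$, $\eta^{\rm p}$, these estimates give
\[
 J_W=\begin{pmatrix}
 M^{\rm b}&O(W^{-1/2})&O(W^{-1})\\
 O(W^{-1/2})&J^{\rm sl}+o(1)&O(W^{-1})\\
 O(W^{-1})&O(W^{-1})&I+O(W^{-2})
 \end{pmatrix}.
\]
The fixed matrix $M^{\rm b}$ has positive definite symmetric part, by coercivity and Lemma~\ref{lem:jets}. Thus $J_W$ converges to the admissible matrix $\operatorname{diag}(M^{\rm b},J^{\rm sl},I)$, with null space $\K=\ker J^{\rm sl}$.

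To verify \eqref{eq:skewlimit}, compute the Schur complement in two stages. Eliminating the first and third blocks changes the middle block by a matrix of size $O(W^{-1})$ and rank at most $p_{\rm b}$, plus a remainder $O(W^{-2})$. Call the result $M_W$. By \eqref{eq:blowup}, $W\skw M_W$ converges along a subsequence. The compression $B$ of its limit to $\K$ has rank at least $2n'-2p_{\rm b}=2n$.

For the second stage, let $M=M_W+D(\tau)$, and let $\Sigma$ now denote the Schur complement within the middle block. As $(W,\tau)\to(\infty,0)$, both $M$ and $M^T$ tend to $J^{\rm sl}$. Hence
\[
 \Sigma(M)-\Sigma(M^T)=(M-M^T)_{11}+o(\|M-M^T\|),
\]
which proves \eqref{eq:skewlimit}.

Finally, $|z_j^\circ|^2/W^2\to\rho^2(1+\omega_0^2)$ for every probe. By \eqref{eq:coords}, $\Gamma\to\sum_j\ell_j\ell_j^T$ uniformly in $\lambda\in(0,1]$. Lemma~\ref{lem:skew} now applies with $\tau=\tau^{\rm sl}+\tau_W$. Its spectral conclusion holds along every sequence of values of $\lambda$, and therefore holds for all $\lambda$ once $W$ is large.
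\end{proof}

\subsection{Reduction to a center manifold}

We use the center manifold theorem in the following form; see \cite[Chapters~1 and~2]{carr} and \cite{vdb}. Consider a smooth system $\Gamma\dot\eta=-F(\eta,\delta)$ with a real parameter $\delta$, where $F=\widetilde J\eta+O(|(\eta,\delta)|^2)$. Suppose that zero is a semisimple eigenvalue of $\Gamma^{-1}\widetilde J$ and that all other eigenvalues have positive real part. With $P,Q$ as above, the center coordinate is
\[
 y=\pi_c\eta,\qquad\pi_c:=(Q^T\Gamma P)^{-1}Q^T\Gamma .
\]
Then there is a $C^{r+2}$ map $\Psi(y,\delta)$ near the origin, with $\pi_c\Psi=y$, that parameterizes a locally invariant manifold for each small $\delta$. A fixed neighborhood of the origin admits a continuous retraction onto this manifold, for which \eqref{eq:phase} holds as long as both solutions stay in the neighborhood. Finally, if a smooth map $\Psi_0(y)=Py+O(|y|^2)$ satisfies $\pi_c\Psi_0=y$ and $F(\Psi_0(y),\delta)=O(|(y,\delta)|^r)$, then $\Psi-\Psi_0=O(|(y,\delta)|^r)$.

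\begin{theorem}\label{thm:dense}
Suppose Assumption~\ref{ass:op} holds and $\beta\ne0$. Let $Y$ be an inward field in any dimension $n$, let $\varepsilon>0$, and let $\mathcal U\subset\mathcal X$ be nonempty and open. For every sufficiently large $m$, there is a nonempty open set of exact solutions $u^*\in\mathcal U$ for which the NeRI flow of width $m$ realizes $Y$ with accuracy $\varepsilon$.
\end{theorem}

\begin{proof}
By polynomial approximation in $C^1$, we may assume $Y=\sum_{k=0}^{r-1}Y_k$, where $r\ge2$ and $Y_k$ is homogeneous of degree $k$. By density and a small change of parameters, choose a base $u^{\rm b}\in\mathcal U$. For large $m$, carry out the construction of Section~\ref{sec:linear}, and fix $W$ and $\tau$ from Lemma~\ref{lem:linear}.

\emph{Step 1: Available perturbations.}
The coordinates $\eta_i^{\rm s}$ and $\eta_i^{\rm p}$ are linear functions of $z_i-z_i^\circ$. Lemma~\ref{lem:jets} therefore gives polynomials $v_*$ and $v_{jk}$, for $j\le q$ and $0\le k\le r$, such that
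\begin{equation}\label{eq:controls}
\begin{aligned}
 \mathfrak a(v_*,\Phi(\eta))&=\tfrac12|\eta^{\rm p}|^2+O(|\eta|^3),\\
 \mathfrak a(v_{jk},\Phi(\eta))&=\tfrac1{k+1}(\ell_j\cdot\eta)^{k+1}+O(|\eta|^{k+2}).
\end{aligned}
\end{equation}
Here we prescribe the displayed Taylor terms at the neurons concerned, and set all other Taylor terms of degree at most $r+1$ to zero at all $m$ neurons. These polynomials do not depend on $\lambda$. Adding $v_{jk}$ to $v$ adds $(\ell_j\cdot\eta)^k\ell_j+O(|\eta|^{k+1})$ to $F$. In particular, $v=v_*+\sum_j\tau_jv_{j1}$ gives $F(\eta;v)=\widetilde J\eta+O(|\eta|^2)$.

\emph{Step 2: Removal of the existing nonlinear terms.}
Start with this $v$ and with $\Psi_0(y)=Py$. Suppose that, for some $2\le k\le r$,
\[
 F(\Psi_0(y);v)=Z_k(y)+O(|y|^{k+1}),
\]
where $Z_k$ is homogeneous of degree $k$. Add $\sum_jg_jv_{jk}$ to $v$ and a homogeneous map $\Psi_k$ of degree $k$ to $\Psi_0$. The terms of lower degree are unchanged, and the term of degree $k$ becomes
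\[
 Z_k(y)+\sum_jg_j(\ell_j\cdot Py)^k\ell_j+\widetilde J\Psi_k(y).
\]
By the spanning property of \eqref{eq:span}, we can choose $g_j$ so that $Q^T$ annihilates the sum of the first two terms. This sum then lies in the range of $\widetilde J$, so a suitable $\Psi_k$ cancels it. By induction, we obtain a polynomial $v^0$ and a map $\Psi_0$ with
\begin{equation}\label{eq:flat}
 F(\Psi_0(y);v^0)=O(|y|^{r+1}).
\end{equation}

At each step, $g_j$ and $\Psi_k$ can be obtained from $Z_k$ by linear maps independent of $\lambda$. Since $F$ is smooth up to $\lambda=0$, the polynomial $v^0$ stays bounded in a fixed finite-dimensional space for $\lambda\in(0,1]$. We may therefore fix $\lambda$ so small that
\begin{equation}\label{eq:small}
 u_{\theta^\circ}-\lambda v^0\in\mathcal U,\qquad\lambda\|v^0\|_V<\varepsilon .
\end{equation}
This also fixes $\Gamma$. Composing $\Psi_0$ with a local diffeomorphism tangent to the identity, we arrange that $\pi_c\Psi_0(y)=y$. This preserves \eqref{eq:flat}.

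\emph{Step 3: Insertion of $Y$.}
Using \eqref{eq:span} again, choose coefficients $g_{jk}$ with
\[
 -(Q^T\Gamma P)^{-1}\sum_jg_{jk}(\ell_j\cdot Py)^kQ^T\ell_j=Y_k(y),\qquad0\le k<r .
\]
Let $\phi:\R\to V$ be any smooth curve vanishing to infinite order at zero, and set
\[
 v(\delta)=v^0+\sum_{k<r}\sum_j\delta^{r-k}g_{jk}v_{jk}+\phi(\delta).
\]
By \eqref{eq:controls},
\[
 F(\eta;v(\delta))=F(\eta;v^0)+\sum_{k<r}\sum_j\delta^{r-k}g_{jk}(\ell_j\cdot\eta)^k\ell_j+O(|(\eta,\delta)|^{r+1}).
\]
The double sum is homogeneous of degree $r\ge2$ in $(\eta,\delta)$. The center manifold theorem and \eqref{eq:flat} thus give $\Psi=\Psi_0+O(|(y,\delta)|^r)$.

On the manifold, $\dot y=-(Q^T\Gamma P)^{-1}Q^TF(\Psi;v(\delta))$. Since $Q^T\widetilde J=0$, replacing $\Psi$ by $\Psi_0$ in this expression causes an error of order $r+1$. Hence
\[
 \dot y=\sum_{k<r}\delta^{r-k}Y_k(y)+\mathcal E(y,\delta),\qquad\mathcal E=O(|(y,\delta)|^{r+1}).
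\]
As $\mathcal E$ is $C^{r+2}$, its first derivatives are $O(|(y,\delta)|^r)$. The substitution $y=\delta\hat y$ gives
\[
 \dot{\hat y}=\delta^{r-1}\widetilde Y_\delta(\hat y),\qquad
 \|\widetilde Y_\delta-Y\|_{C^1(\overline{\mathbb B})}=O(\delta).
\]

For small $\delta>0$, the field $\widetilde Y_\delta$ is inward, and $\iota(\hat y)=\theta^\circ+T\Psi(\delta\hat y,\delta)$ satisfies Definition~\ref{def:realize}(i). Let $\mathcal N$ consist of the points that are retracted into $\iota(\mathbb B)$ and are sufficiently close to their images. The set $\iota(\mathbb B)$ is forward invariant, so \eqref{eq:phase} prevents solutions starting in $\mathcal N$ from leaving the neighborhood in which it is valid. This proves (ii). Property (iii) follows from the injectivity of $D\Phi(0)$, the identity $u_\theta-u^*=\lambda(\Phi(\eta)+v(\delta))$, and \eqref{eq:small}.

\emph{Step 4: An open set of data.}
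Let $\mathcal G\subset V$ be the set of exact solutions for which the flow of width $m$ realizes $Y$ with accuracy $\varepsilon$. Let $u_i^*=u_{\theta^\circ}-\lambda v(2^{-i})$, computed with $\phi=0$. By \eqref{eq:small}, $u_i^*\in\mathcal U$ for large $i$.

Suppose that infinitely many $u_i^*$ are not interior points of $\mathcal G$ in $V$. For these $i$, choose $\phi_i\in V$ with $\|\phi_i\|_V\le2^{-i^2}$ and $u_i^*-\lambda\phi_i\notin\mathcal G$. Take $\chi\in C_c^\infty((\frac34,\frac54))$ with $\chi(1)=1$. The curve $\phi(\delta)=\sum_i\chi(2^i\delta)\phi_i$ is smooth and vanishes to infinite order at zero. Step~3, applied to this curve, gives $u_i^*-\lambda\phi_i\in\mathcal G$ for large $i$, a contradiction. Thus the interior of $\mathcal G$ meets $\mathcal U$, and the intersection is open in $\mathcal X$.
\end{proof}

Polynomials, acting through the $L^2$ pairing, are dense in $V^*$. With $\mathcal X=V$, the theorem therefore provides examples with polynomial right-hand sides. It already applies to
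\[
 -u''+\beta u'+u=f\quad\text{in }(0,1),\qquad u'(0)=u'(1)=0,
\]
for every constant $\beta$ with $0<|\beta|<2$. It also applies to the operator $-\Delta u+u_{x_1}+u$ that appears in \cite[Section~6.5]{neri}.

\subsection{Generic data and the dichotomy}

\begin{theorem}\label{thm:dichotomy}
Suppose Assumption~\ref{ass:op} holds, and let $\mathcal X$ be $H^1(\Omega)$ or $C^\infty(\overline\Omega)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mathcal A$ is symmetric, every bounded trajectory of \eqref{eq:flow} converges, for all $u^*$ and $m$.
\item If $\mathcal A$ is not symmetric, there is a dense $G_\delta$ set $\mathcal X_*\subset\mathcal X$ with the following property. For every $u^*\in\mathcal X_*$, every inward field $Y$ in any dimension, and every $\varepsilon>0$, the flow \eqref{eq:flow} realizes $Y$ with accuracy $\varepsilon$ for infinitely many widths $m$.
\end{enumerate}
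\end{theorem}

\begin{proof}
In case (a), \eqref{eq:flow} is the gradient flow of the real-analytic function $\frac12\mathfrak a(u_\theta-u^*,u_\theta-u^*)$. The assertion is then the theorem of {\L}ojasiewicz \cite{loja}.

In case (b), we have $\beta\ne0$. Let $Y$ be an inward polynomial field with rational coefficients, and let $k\ge1$. Denote by $\mathcal O_{Y,k}$ the interior in $\mathcal X$ of the set of $u^*$ for which some width $m\ge k$ realizes $Y$ with accuracy $1/k$. Theorem~\ref{thm:dense} shows that $\mathcal O_{Y,k}$ is dense. By Baire's theorem, the countable intersection $\mathcal X_*$ over all dimensions, all such $Y$, and all $k$ is a dense $G_\delta$ set. Every inward field is a $C^1$ limit of inward polynomial fields with rational coefficients, so $\mathcal X_*$ has the required property.
\end{proof}

The next consequence also covers the discrete algorithm of \cite{neri}. By a hyperbolic attractor we mean a compact, asymptotically stable, uniformly hyperbolic invariant set without stationary points. Examples are a linearly stable periodic orbit and the suspension of the Smale--Williams solenoid, which is chaotic.

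\begin{corollary}\label{cor:attractor}
Let $\mathcal A$ be nonsymmetric, let $u^*\in\mathcal X_*$ and $\varepsilon>0$, and fix a hyperbolic attractor of an inward field. For infinitely many $m$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The flow \eqref{eq:flow} has an asymptotically stable compact invariant set that is orbit equivalent to the given attractor and on which $\|u_\theta-u^*\|_V<\varepsilon$.
\item For a nonempty open set of initial parameters, $\theta_t$ is bounded but $u_{\theta_t}$ does not converge in $V$. The same holds for $\theta_{k+1}=\theta_k+\Delta_kX(\theta_k)$, provided $\Delta_k>0$, $\sup_k\Delta_k$ is sufficiently small, and $\sum_k\Delta_k=\infty$.
\end{enumerate}
In particular, nonconvergence has positive probability under nondegenerate Gaussian initialization.
\end{corollary}

\begin{proof}
Hyperbolic attractors persist, up to orbit equivalence, under $C^1$-small perturbations \cite[Chapter~18]{kh}. Apply Theorem~\ref{thm:dichotomy} with sufficiently high accuracy. The image under $\iota$ of the perturbed attractor is asymptotically stable in $\R^p$ by \eqref{eq:phase}. This proves (a).

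An asymptotically stable compact set has a smooth strict Lyapunov function \cite{wilson}. Choose a small sublevel set that is a compact neighborhood of the attractor, lies in $\mathcal N$, and contains no zero of $X$. It is forward invariant under the flow. It is also invariant under sufficiently short Euler steps, since the derivative of the Lyapunov function along $X$ is strictly negative near its boundary.

On this set, $\theta\mapsto u_\theta$ is a homeomorphism onto its image. Convergence of the networks would therefore imply convergence of the parameters. The limit would be a zero of $X$, both for the flow and for steps with $\sum_k\Delta_k=\infty$. No such zero exists in the set, which proves (b).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For coercive convection--diffusion operators and two-layer $\tanh$ networks, symmetry decides whether the NeRI flow has simple long-time behavior. A symmetric operator gives an analytic gradient flow. Any nonzero drift gives, for generic data, attracting approximate copies of all finite-dimensional vector fields, arbitrarily close to the exact solution. Hence no nonsymmetric operator in this class admits strict Lyapunov functions for NeRI at all widths and for all data. A convergence theory beyond the lazy regime has to restrict the initialization or the data, modify the method, or bound the error without asserting that the iterates converge.

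The results are qualitative. Genericity is meant in the sense of Baire. The attractors constructed here are small and slow, they use steep neurons, and we give no lower bound on the probability of their basins. We therefore do not claim that a typical training run is chaotic, and there is no conflict with the finite-time estimates of \cite{neri}.

Three questions seem natural next steps. The first is the smallest width at which chaos can occur for a given operator. The second is whether nonstationary attractors can capture a fixed fraction of the standard initializations as the width grows. The third is whether the dichotomy persists for deep networks and for hard-constrained Dirichlet conditions.

\begin{thebibliography}{99}

\bibitem{andrade} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{Conference on Learning Theory}, 2021.

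\bibitem{bonatti} C.~Bonatti and L.~J. D\'iaz. On maximal transitive sets of generic diffeomorphisms. \emph{Publ. Math. IH\'ES}, 96, 2003.

\bibitem{bb} D.~Brandfonbrener and J.~Bruna. Geometric insights into the convergence of nonlinear TD learning. In \emph{International Conference on Learning Representations}, 2020.

\bibitem{carr} J.~Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{cohen} S.~N. Cohen, D.~Jiang, and J.~Sirignano. Neural Q-learning for solving PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{dancer} E.~N. Dancer and P.~Pol\'a\v{c}ik. Realization of vector fields and dynamics of spatially homogeneous parabolic equations. \emph{Mem. Amer. Math. Soc.}, 140, 1999.

\bibitem{ritz} W.~E and B.~Yu. The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.}, 6, 2018.

\bibitem{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10, 1994.

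\bibitem{fernandez} D.~Fern\'andez. Singular parameters and missing limits in neural PDE solvers. arXiv:2610.06770, 2026.

\bibitem{funahashi} K.~Funahashi and Y.~Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks}, 6, 1993.

\bibitem{neri} M.~Hinterm\"uller and J.~Ning. NeRI: Neural residual iteration for elliptic operator equations and variational inequalities. arXiv:2611.18992, 2026.

\bibitem{idrm} T.~Hu, B.~Jin, and F.~Wang. An iterative deep Ritz method for monotone elliptic problems. \emph{J. Comput. Phys.}, 527, 2025.

\bibitem{kh} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{loja} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

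\bibitem{peng} Y.~Peng, D.~Hu, and Z.-Q.~J. Xu. A non-gradient method for solving elliptic partial differential equations with deep neural networks. \emph{J. Comput. Phys.}, 472, 2023.

\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8, 1999.

\bibitem{polacik} P.~Pol\'a\v{c}ik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. \emph{J. Differential Equations}, 89, 1991.

\bibitem{raissi} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378, 2019.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.

\bibitem{vdb} A.~Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. \emph{Dynamics Reported}, 2, 1989.

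\bibitem{wilson} F.~W. Wilson. Smoothing derivatives of functions and applications. \emph{Trans. Amer. Math. Soc.}, 139, 1969.

\bibitem{wan} Y.~Zang, G.~Bao, X.~Ye, and H.~Zhou. Weak adversarial networks for high-dimensional partial differential equations. \emph{J. Comput. Phys.}, 411, 2020.

\bibitem{zuazua} E.~Zuazua. The coercivity gap in neural PDE solvers: parameter escape and functional convergence. arXiv:2606.04018, 2026.

\end{thebibliography}

\end{document}
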